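# The Cost of Removing Negative Potentials from Multiplicative Factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

A Multiplicative Factorization (MF) expresses a conditional probability table through an auxiliary variable and potentials that may be negative. We determine the worst-case cost of doing without negative potentials. Let a table over $n$ binary causes have an MF with $r\ge 6$ auxiliary states, and allow an additive error $\epsilon\le\min\{r^{-C},1/n\}$ in each entry, where $C$ is an absolute constant. We show that the smallest monotone arithmetic circuit for the table has worst-case size $\exp\Theta(\min\{n,\ r\ln(1/\epsilon)\})$. The same holds for the smallest junction tree of any Bayesian network that represents the table with hidden variables. In particular, there is a table with a six-state MF whose exact nonnegative representations of these kinds all have size $2^{\Omega(n)}$. For $r\ge C$ and $\epsilon\le n^{-C}2^{-Cr}$, the lower bound also holds for sums of squares of structured signed circuits.

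## 1 Introduction

Exact inference in a Bayesian Network (BN) with large families depends on breaking each Conditional Probability Table (CPT) into small pieces. There are two established ways to do so. One inserts hidden random variables, as in parent divorcing (Olesen et al. 1989), and keeps every number nonnegative. The other is MF (Takikawa and D'Ambrosio 1999; Díez and Galán 2003; Savicky and Vomlel 2007), whose auxiliary variables have no probabilistic meaning and whose potentials may be negative. Xiang and Jin (2016) developed an MF for multi-valued NIN-AND Tree (NAT) models, with negative values confined to the family potentials.

For noisy-MAX and NAT models, both ways give size linear in the number of causes (see Xiang and Loker 2018). Is MF then only a convenience, or does a small auxiliary variable reach CPTs that no small probabilistic model can? If it does, how large is the gap?

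Subtraction is known to save exponentially in arithmetic circuits (Valiant 1980). Cavalar et al. (2025) obtain a monotone lower bound of $2^{\Omega(n)}$ for what is, in our terms, an MF with $O(n^2)$ states. A recent preprint obtains such a bound for a linear-size circuit with one subtraction (arXiv:2612.32138). These results do not concern MFs with a bounded number of states. Matrices of constant rank can have large nonnegative rank (Fiorini, Rothvoß, and Tiwary 2012; Kwan, Sauermann, and Zhao 2022), but those examples have separately chosen parameters for every row. An MF has only $O(rn)$ parameters for $2^n$ entries.

We determine the gap up to a constant factor in the exponent. For $r\ge6$ states and entrywise error $\epsilon\le\min\{r^{-C},1/n\}$, it is
$$\exp\Theta\big(\min\{n,\ r\ln(1/\epsilon)\}\big).$$
Thus, in the worst case, no nonnegative compilation does essentially better than rounding the $r$-dimensional signed message to a grid, or else storing the whole table. In our hard CPTs, every link potential is that of a noisy-OR, and only the family potential is signed. These CPTs are not NAT models. They are obtained by a probabilistic argument, and their potentials are real numbers.

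Sec. 2 defines the representations, and Sec. 3 describes the obstacles. Sec. 4 gives the upper bound. The hard CPTs are built in Secs. 5 to 8 and analyzed in Sec. 9. Sec. 10 treats fewer than six states.

## 2 Background

Consider an effect $e\in\{e^0,e^1\}$ with causes $c=(c_1,\dots,c_n)\in\{0,1\}^n$. We write $P(c)$ for $P(e^1|c)$. An *$r$-state MF* of the CPT is an identity
$$P(e|c)=\sum_{d=1}^{r}f(d,e)\prod_{i=1}^n f_i(d,c_i)$$
with real *link potentials* $f_i$ and a real *family potential* $f$. We call the MF *gate-like* if $f_i(d,0)=1$ and $0<f_i(d,1)\le1$ for all $i,d$. The MF of a dual NIN-AND gate in (Xiang and Jin 2016) has link potentials of this form, once its auxiliary variables are merged and provided no cause is certain to succeed. An $r$-state MF has a Junction Tree (JT) with clusters $\{d,c_i\}$ and $\{d,e\}$, whose total state space is $2r(n+1)$.

A *monotone circuit* is a DAG whose internal nodes are binary sums and products, and whose inputs are nonnegative constants and indicators $\lambda_{i,0},\lambda_{i,1}$. Its size is its number of nodes. It *represents* a table $Q$ if it computes the polynomial $\sum_cQ(c)\prod_i\lambda_{i,c_i}$. A table $Q$ is *within $\epsilon$* of $P$ if $|Q(c)-P(c)|\le\epsilon$ for every $c$.

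Let $\mathrm{Cost}(n,r,\epsilon)$ be the least $N$ such that every CPT over $n$ causes with an MF of at most $r$ states is within $\epsilon$ of a table represented by a monotone circuit of size at most $N$. We take $\ln(1/0)=\infty$.

Monotone circuits subsume nonnegative JTs (Darwiche 2003). Suppose $Q$ is a marginal of a product of nonnegative potentials, with any hidden variables, and the product has a JT of total state space $\Sigma$. Then one inward propagation is a monotone circuit of size $O(\Sigma^2)$ for $Q$.

A partition $(X,Y)$ of the causes is *balanced* if $|X|,|Y|\ge n/3$. A *semidefinite sum* for $Q$ is an identity
$$Q(c)=\sum_l \operatorname{tr}\big(A_l(c_{X_l})\,B_l(c_{Y_l})\big), \tag{1}$$
where each $(X_l,Y_l)$ is balanced, and $A_l,B_l$ take values in the real Positive Semidefinite (PSD) matrices of order $N_l$. Its size is $\sum_lN_l$. If every $N_l=1$, we call it a *product sum*. We use the following standard fact (Valiant 1980; see Lemma 2.3 of Cavalar et al. 2025).

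**Lemma 1** *If $n\ge3$ and a monotone circuit of size $N$ represents $Q$, then $Q$ has a product sum of size at most $N$.*

Semidefinite sums also capture models that ensure nonnegativity by squaring. If $g=\sum_{i\le N}a_i(c_X)b_i(c_Y)$ with signed factors, then $g^2=\operatorname{tr}(aa^\top bb^\top)$. Hence, up to polynomial overhead, they include Born machines and locally purified states (Glasser et al. 2019), and sums of squares of structured-decomposable circuits (Loconte, Mengel, and Vergari 2025).

## 3 Technical Issues

The usual lower bound method replaces each variable of a hard Boolean function by a small two-party function, which we call a gate. Three issues arise when the result must have a small MF.

First, how can a gate become stronger as $\epsilon$ decreases while using a constant number of states? The usual index and inner product gates gain strength only by gaining rank. We encode a bit by which of two nearby parabolas a point lies on.

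Second, how can $m$ such gates be made to cost the $m$-th power of what one costs? A point lies near a parabola only if the contributions of the two sides of a partition are strongly correlated. Arguments that assume independent inputs do not apply. Moreover, the function that combines the gates must have only $O(m)$ terms, which rules out squaring their sum.

Third, each term of (1) may use a different partition. The gates must therefore be connected to the causes so that every balanced partition splits all of them.

## 4 Compilation of MFs into Chain BNs

The upper bound is a routine covering argument.

**Theorem 1** *A CPT with an $r$-state MF is within $\epsilon$ of the CPT defined by a chain of $n$ hidden variables, each with at most $D=\min\{2^n,(1+2n/\epsilon)^r\}$ states. Hence $\mathrm{Cost}(n,r,\epsilon)=O(nD)$.*

*Proof.* Let $\mathcal F_i$ be the set of functions of $c_{i+1},\dots,c_n$ obtained from $P$ by fixing $c_1,\dots,c_i$. It lies in the unit ball, for the maximum norm, of a space of dimension at most $r$. Let $\mathcal N_i\subseteq\mathcal F_i$ be a maximal set with pairwise distances greater than $\epsilon/n$. Since $|\mathcal F_i|\le2^n$, a comparison of volumes gives $|\mathcal N_i|\le D$.

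Put $h_0=P$. The restriction $h_{i-1}(c_i,\cdot)$ belongs to $\mathcal F_i$. Let $h_i$ be a member of $\mathcal N_i$ within $\epsilon/n$ of it. Then $h_i$ is a deterministic child of $h_{i-1}$ and $c_i$, and $h_n\in[0,1]$ is within $\epsilon$ of $P(c)$. Set $P(e^1|h_n)=h_n$. Forward propagation along the chain is a monotone circuit of size $O(nD)$. ∎

## 5 The Parabola Gate

Let $K$ be a large integer. For $b\in\{0,1\}$, let $\mu_b$ be the distribution of the integer point
$$(s,t)=\big(s,\ \lfloor s^2/K^4\rfloor+h+bK^2\big),$$
where $s\in\{1,\dots,K^4\}$ and $h\in\{0,\dots,K-1\}$ are independent and uniform. Its support lies in $[0,2K^4)^2$. On that support, the function
$$\zeta(s,t)=(t-s^2/K^4)/K^2$$
is within $1/K$ of $b$. By Taylor expansion, $\zeta$ is the pointwise limit, as $\tau\to0^+$, of the three-term exponential sum
$$\zeta_\tau(s,t)=\frac{2\exp(-\tau s)-1-\exp(-2\tau s-\tau^2K^4t)}{\tau^2K^6}. \tag{2}$$

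Thus three signed terms can read the bit $b$, however large $K$ is. The next lemma shows that a product of bounded functions of two additive shares of $(s,t)$ cannot.

Fix any modulus $q'$, and let $G=\mathbb Z_{q'}^2$. For a function $u$ on $G$, define
$$(T_bu)(y)=E_{w\sim\mu_b}\,u(w-y).$$
Throughout, $\|u\|$ is the $L^2$ norm under the uniform distribution. The operator $T_b$ preserves nonnegativity, and $\|T_bu\|\le\|u\|$.

**Lemma 2** *Let $\delta=K^{-1/2}$. If $K$ exceeds an absolute constant, then $\|T_0u-T_1u\|\le\delta\|u\|$ for all $u$.*

*Proof.* Write $\psi(x)=\exp(2\pi i x)$. By Parseval's identity, it suffices to bound the difference of the Fourier transforms of $\mu_0$ and $\mu_1$ at every real frequency $(\alpha,\beta)$ with $|\beta|\le1/2$. The difference is
$$\big(1-\psi(\beta K^2)\big)\cdot E_h\psi(\beta h)\cdot E_s\psi\big(\alpha s+\beta\lfloor s^2/K^4\rfloor\big).$$
It vanishes if $\beta=0$. Otherwise, the first factor has modulus at most $\min\{2,4K|\beta|^{1/2}\}$, and the second at most $\min\{1,1/(2K|\beta|)\}$.

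Removing the floor changes the third factor by at most $2\pi|\beta|$. Van der Corput's test (Graham and Kolesnik 1991, Theorem 2.2) states that if $|g''|$ is a constant $\lambda>0$, then $\sum_{s=1}^{R}\psi(g(s))=O(R\lambda^{1/2}+\lambda^{-1/2})$. With $R=K^4$ and $\lambda=2|\beta|/K^4$, the third factor is therefore at most $2\pi|\beta|+O(K^{-2}|\beta|^{-1/2})$. The product is at most
$$2\cdot\frac1{2K|\beta|}\cdot2\pi|\beta|\;+\;4K|\beta|^{1/2}\cdot O(K^{-2}|\beta|^{-1/2})=O(1/K).\qquad∎$$

That a function of constant rank can hide a bit in this way is the idea behind the separation of sign-rank from discrepancy by Hatami, Hosseini, and Lovett (2020). The gate above is a translation-invariant version, chosen so that it has an MF.

## 6 Expansion over Multiple Gates

For $z\in\{0,1\}^m$, let $\mu_z=\mu_{z_1}\times\dots\times\mu_{z_m}$. Let $T_b^{j}$ be $T_b$ acting on coordinate $j$ of a function on $G^m$, and put $T_z=T^m_{z_m}\cdots T^1_{z_1}$. The bounds of Sec. 5 hold for each $T^j_b$. They also hold for matrix-valued functions, with $T_b^j$ acting entrywise and $\|u\|^2=E\|u\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

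A *conical $k$-junta* is a nonnegative combination of conjunctions of at most $k$ literals in $z$. A *$k$-SOS* is a sum of squares of polynomials in $z$ of degree at most $k$. We write $\chi_I(z)=\prod_{j\in I}(-1)^{z_j}$.

**Lemma 3** *Let $u,v$ map $G^m$ to PSD matrices of a common order and of trace at most 1. Put $F(z)=E_y\operatorname{tr}\big((T_zu)(y)\,v(y)\big)$, with $y$ uniform. For every $k>0$:*

*(a) If the order is 1, then $F$ is within $2^m\delta^k$ of a conical $k$-junta.*

*(b) For any order, $F$ is within $5^m\delta^{k/2}$ of a $k$-SOS.*

*Proof.* (a) For a function $g\ge0$, define
$$D^j_*g=\min\{T^j_0g,\ T^j_1g\},\qquad D^j_bg=T^j_bg-D^j_*g\quad(b=0,1).$$
These functions are nonnegative. We have $\|D^j_*g\|\le\|g\|$, and Lemma 2 gives $\|D^j_bg\|\le\delta\|g\|$.

For $\omega\in\{0,1,*\}^m$, put $u_\omega=D^m_{\omega_m}\cdots D^1_{\omega_1}u$, and let $|\omega|$ count the entries other than $*$. Then $u_\omega\ge0$ and $\|u_\omega\|\le\delta^{|\omega|}$.

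Apply $T^1_{z_1},\dots,T^m_{z_m}$ to $u$ in turn. At step $j$, distribute the linear operator $T^j_{z_j}$ over the existing terms, and then split each term by $T^j_{z_j}g=D^j_*g+D^j_{z_j}g$. This gives
$$F(z)=\sum_{\omega:\ \omega_j\in\{z_j,*\}\ \forall j}E_y\big[u_\omega(y)v(y)\big].$$
Each $\omega$ specifies a conjunction of $|\omega|$ literals. Its coefficient does not depend on $z$, and lies in $[0,\delta^{|\omega|}]$ by Cauchy–Schwarz. Each $z$ satisfies $2^m$ conjunctions, so deleting those with $|\omega|>k$ changes $F$ by at most $2^m\delta^k$.

(b) We first show that PSD matrices $R_0,R_1$ satisfy
$$\|(R_0-R_1)^2\|_F\le\|R_0^2-R_1^2\|_F, \tag{3}$$
following the argument of Powers and Størmer (1970). If $\xi$ is a unit eigenvector of $R_0-R_1$ with eigenvalue $\lambda$, then
$$|\xi^\top(R_0^2-R_1^2)\xi|=|\lambda|\ \xi^\top(R_0+R_1)\xi\ge\lambda^2.$$
Squaring and summing over an orthonormal eigenbasis gives (3).

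We claim that for each $j\le m$ there is a PSD-valued function $H$ on $G^m$, with blocks $H(I,J)$ indexed by $I,J\subseteq\{1,\dots,j\}$, such that $\|H\|\le(5/4)^j$ and, for all $z$,
$$T^j_{z_j}\cdots T^1_{z_1}u=\sum_{I,J}\delta^{(|I|+|J|)/2}\chi_I(z)\chi_J(z)\,H(I,J). \tag{4}$$
For $j=0$, take $H=u$. Given $H$ for $j-1$, define pointwise
$$H_b=T^j_bH,\qquad R_+=\frac{\sqrt{H_0}+\sqrt{H_1}}2,\qquad R_-=\frac{\sqrt{H_0}-\sqrt{H_1}}{2\sqrt\delta},\qquad H'=\begin{pmatrix}R_+\\R_-\end{pmatrix}\begin{pmatrix}R_+&R_-\end{pmatrix}.$$
The matrix $H'$ is PSD. Index its second block row and column by the sets that contain $j$. Since $H_b=(R_++(-1)^b\sqrt\delta R_-)^2$, the function $H'$ satisfies (4).

Next, $\|H'\|_F=\|R_+^2+R_-^2\|_F$ and $0\preceq R_+^2\preceq(H_0+H_1)/2$. Together with (3), this gives
$$\|H'\|_F\le\tfrac12\|H_0+H_1\|_F+\tfrac1{4\delta}\|H_0-H_1\|_F.$$
By Lemma 2, $\|H'\|\le\frac54\|H\|$, which proves the claim.

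Take $j=m$, and put $W(I,J)=E_y\operatorname{tr}\big(H(I,J)(y)\,v(y)\big)$. The matrix $W$ is PSD, its entries have modulus at most $(5/4)^m$, and
$$F=\sum_{I,J}\delta^{(|I|+|J|)/2}\,W(I,J)\,\chi_I\chi_J.$$
The terms with $|I|,|J|\le k$ form a $k$-SOS. There are at most $4^m$ other terms, each of modulus at most $(5/4)^m\delta^{k/2}$. ∎

Lemma 3 belongs to the line of lifting theorems of Göös et al. (2016) and Kothari, Meka, and Raghavendra (2017) for (a), and of Lee, Raghavendra, and Steurer (2015) for (b). Recent preprints prove exponential rank bounds of related kinds (OpenAI 2026; arXiv:2612.35578), and we claim no priority for the lemma taken alone. What matters here is that it allows correlated gate inputs and gains a power of $K$ for each unit of $k$.

## 7 Combining Gates by Parity Constraints

For every large even $\nu$, there is a cubic graph on $\nu$ vertices in which each vertex set $U$ with $|U|\le\nu/2$ has an edge boundary $\partial U$ of size at least $|U|/6$ (Bollobás 1988). Fix such a graph. It is connected and has $m=3\nu/2$ edges. Put
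$$k=\nu/120=m/180.$$
We assume $m\ge m_0$, where the absolute constant $m_0$ is a multiple of 3 large enough that the graph exists and $k\ge240$.

Fix a vertex $v_0$, and label the edges by $z\in\{0,1\}^m$. A vertex $v$ is *violated* if $[v=v_0]+\sum_{j\ni v}z_j$ is odd. The number $\mathrm{viol}(z)$ of violated vertices is odd, so $\mathrm{viol}-1\ge0$.

The next lemma shows that this nonnegativity has no low-degree explanation. Part (a) follows the argument of Göös, Jain, and Watson (2018), and part (b) is due to Grigoriev (2001). We include proofs because we need the norm bounds. For a linear functional $\mathcal Lg=\sum_z\ell(z)g(z)$, put $|\mathcal L|=\sum_z|\ell(z)|$.

**Lemma 4** *For each of the following, there is a functional $\mathcal L$ that satisfies it and has $\mathcal L(\mathrm{viol}-1)\le-1$.*

*(a) $\mathcal L$ is nonnegative on conical $k$-juntas, and $|\mathcal L|\le3m$.*

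*(b) $\mathcal L$ is nonnegative on every $k$-SOS, and $|\mathcal L|\le2^m$.*

*Proof.* (a) The map from $z$ to its violated set is affine over $\mathbb F_2$. By connectivity, its image consists of all sets of odd size. For odd $t$, draw $t$ independent uniform vertices, keep those drawn an odd number of times, and draw $z$ uniformly among the labelings with this violated set. Denote the expectation by $E_t$, and put
$$\mathcal L=E_5+3\nu E_1-3E_3.$$
Then $|\mathcal L|\le3\nu+4\le3m$. Three draws have a repetition with probability at most $3/\nu$, so
$$\mathcal L(\mathrm{viol}-1)\le4+0-3(2-6/\nu)\le-1.$$

Consider a conjunction that fixes at most $k$ edges, and delete these edges. The components with at most $\nu/2$ vertices contain at most $12k=\nu/10$ vertices in total. Their union has boundary at most $k$, so it has at most $6k=\nu/20$ vertices. Hence one *giant* component contains a fraction $\alpha\ge0.95$ of the vertices.

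The conjunction prescribes the parity of the number of violations in each component. Every vertex set with these parities is the violated set of equally many labelings that satisfy the conjunction. So its expectation under $E_t$ is $\kappa\pi_t$, where $\kappa$ does not depend on $t$, and $\pi_t$ is the probability that the $t$ draws have the prescribed parities. The number of components prescribed to be odd is odd, and there are three cases.

- If it is 1, then $\pi_1\ge1/\nu$, so $3\nu\pi_1\ge3\pi_3$.
- If it is at least 5, then $\pi_3=0$.
- If it is 3, let $\alpha_1,\alpha_2,\alpha_3$ be the vertex fractions of these components. Then $\pi_3=6\alpha_1\alpha_2\alpha_3$. Placing two further draws in the giant component gives $\pi_5\ge20\alpha^2\alpha_1\alpha_2\alpha_3\ge3\pi_3$, whether or not the giant is one of the three.

In every case $\mathcal L$ is nonnegative on the conjunction.

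(b) If an edge set $I$ is a cut with $|I|\le2k$, then $I=\partial U$ for a unique $U$ with $|U|\le\nu/10$. In that case set $\mathcal L\chi_I=(-1)^{[v_0\in U]}$. For all other $I$, set $\mathcal L\chi_I=0$. Then $\mathcal L1=1$ and $|\mathcal L|\le2^m$. Since
$$\mathrm{viol}=\sum_v\tfrac12\big(1-(-1)^{[v=v_0]}\chi_{\partial\{v\}}\big),$$
we have $\mathcal L(\mathrm{viol}-1)=-1$.

Among edge sets of size at most $k$, call $I$ and $J$ equivalent if $I\triangle J$ is a cut. Inequivalent sets have $\mathcal L(\chi_I\chi_J)=0$. Within a class, fix $I_0$ and write $I\triangle I_0=\partial U_I$ with $|U_I|\le\nu/10$. The smaller side of the cut $I\triangle J$ is then $U_I\triangle U_J$, so
$$\mathcal L(\chi_I\chi_J)=(-1)^{[v_0\in U_I]}(-1)^{[v_0\in U_J]}.$$
The matrix of these values is block diagonal with PSD blocks. Hence $\mathcal L(g^2)\ge0$ whenever $\deg g\le k$. ∎

A CPT must be nonnegative for all causes, including those that put a gate far from both parabolas. We therefore extend $\mathrm{viol}-1$ to $\sigma\in\mathbb R^m$ by
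$$p(\sigma)=\sum_v\tfrac12\Big(1-(-1)^{[v=v_0]}\prod_{j\ni v}\sigma_j\Big)-1+\frac{9m^2}K+K\sum_{j}(\sigma_j^2-1)^2.$$

**Lemma 5** *Let $K\ge3m$. Then $p\ge0$ on $\mathbb R^m$, and $p\le K^{14}$ on $[-K^3,K^3]^m$. If $|\sigma_j-(-1)^{z_j}|\le4/K$ for all $j$, then $p(\sigma)$ is within $165m^2/K$ of $\mathrm{viol}(z)-1$.*

*Proof.* Given $\sigma$, choose $z$ so that $(-1)^{z_j}$ is a sign nearest to $\sigma_j$, and let $\rho=\max_j|\sigma_j-(-1)^{z_j}|$. The first sum in $p$ differs from $\mathrm{viol}(z)\ge1$ by at most
$$\tfrac\nu2\big((1+\rho)^3-1\big)\le3m\max\{\rho,\rho^3\}.$$
The last term of $p$ is at least $K\rho\max\{\rho,\rho^3\}$, which covers this difference if $\rho\ge3m/K$. Otherwise the difference is at most $9m^2/K$. Hence $p\ge0$.

On the stated box, $p\le mK^9+K+mK^{13}\le K^{14}$. If $\rho\le4/K$, then $|\sigma_j^2-1|\le12/K$ for all $j$, and the total deviation is at most $(12m+9m^2+144m)/K$. ∎

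## 8 MF of the Hard CPTs

In this section and in Theorems 2 and 3, we assume
$$n\ge C_1,\qquad K\ge n^{C_1},\qquad m\ln K\le n/C_1, \tag{5}$$
where $C_1$ is a sufficiently large absolute integer. Either $m=1$, or $m\ge m_0$ is a multiple of 3. Choose a prime $q$ with $2K^4<q<4K^4$, and let the modulus of Sec. 5 be $q'=(n+1)q$.

We connect the causes to the gates through random subset sums.

**Lemma 6** *There are $g_1,\dots,g_n\in\{0,\dots,q-1\}^{2m}$ such that, for every set $X$ of at least $n/3$ causes, every $x$, and uniform $c$,*
$$\Pr\Big[\sum_{i\in X}c_ig_i\equiv x \pmod q\Big]\le2q^{-2m}.$$

*Proof.* By (5), $q^{2m}\le\exp(n/3600)$. Draw the $g_i$ independently and uniformly. For nonzero $\xi\in\mathbb Z_q^{2m}$, call $i$ *weak* if $\langle\xi,g_i\rangle/q$ is within $1/50$ of an integer. This has probability at most $1/25+1/q\le1/12$. By Hoeffding's inequality, more than $n/6$ indices are weak with probability at most $\exp(-n/72)$. By a union bound, we can fix the $g_i$ so that this happens for no $\xi\ne0$.

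Each $X$ then has at least $n/6$ indices that are not weak for $\xi$. The Fourier coefficient of the subset sum at $\xi$ has modulus
$$\prod_{i\in X}\big|\cos(\pi\langle\xi,g_i\rangle/q)\big|\le\cos(\pi/50)^{n/6}\le\exp(-n/3600)\le q^{-2m}.$$
Fourier inversion gives the result. ∎

Let $w(c)=\sum_ic_ig_i$, computed over the integers and viewed as $m$ pairs. An *offset* is an integer vector $o\in[-nq,q)^{2m}$. There are $q'^{\,2m}$ offsets, and every coordinate of $w(c)+o$ lies in $[-nq,q')$.

Fix $\tau>0$ so small that $|\zeta_\tau-\zeta|\le1/K$ at all integer points of $[-q',q']^2$. At these points $|\zeta_\tau|=O(n^2K^2)$, so by (5) both $|\zeta_\tau|$ and $|1-2\zeta_\tau|$ are at most $K^3$. On the support of $\mu_b$, we have $|\zeta_\tau-b|\le2/K$. For $w=(w_1,\dots,w_m)$, define
$$\Phi(w)=\begin{cases}K^{-6}\,\zeta_\tau(w_1)^2,& m=1,\\[2pt] K^{-14}\,p\big(1-2\zeta_\tau(w_1),\dots,1-2\zeta_\tau(w_m)\big),& m\ge m_0,\end{cases}$$
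and put $P_o(c)=\Phi(w(c)+o)$.

**Lemma 7** *For every offset, $P_o$ is a CPT with a gate-like MF. It has six states if $m=1$, and at most $33m$ states otherwise.*

*Proof.* The bounds above and Lemma 5 give $0\le P_o\le1$.

By (2), $\zeta_\tau$ is an affine function of two exponentials. Expanding $\Phi$ gives
$$\Phi(w)=\sum_d a_d\exp(-\langle\theta_d,w\rangle),$$
where the vectors $\theta_d$ are nonnegative and $\theta_1=0$. For $m=1$ there are six terms. Otherwise each vertex contributes at most 27 terms and each edge at most 15, the constant included, for a total of at most $33m$. The potentials are
$$f_i(d,c_i)=\exp(-c_i\langle\theta_d,g_i\rangle),\qquad f(d,e^1)=a_d\exp(-\langle\theta_d,o\rangle),\qquad f(d,e^0)=[d=1]-f(d,e^1).\qquad∎$$

Given an offset, the *profile* of a table $Q$ is the function
$$\overline Q(z)=q'^{\,2m}\,E_c\big[Q(c)\,\mu_z(w(c)+o)\big],$$
with $c$ uniform. For each $c$, every point in the support of $\mu_z$ equals $w(c)+o$ for exactly one offset. Averaging over a uniform offset therefore gives
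$$E_o\,\overline{P_o}(z)=E_{w\sim\mu_z}\Phi(w),\qquad E_o\,\overline 1(z)=1. \tag{6}$$

**Lemma 8** *Let $Q=\operatorname{tr}(A(c_X)B(c_Y))$, where $(X,Y)$ is balanced and $A,B$ are PSD with trace at most 1. For every offset, $\overline Q=4(n+1)^{4m}F$, where $F$ is as in Lemma 3 with matrices of the same order.*

*Proof.* Let $w_X$ and $w_Y$ be the parts of $w(c)$ contributed by $X$ and $Y$. With congruences modulo $q'$, define
$$u(x)=\tfrac12q^{2m}E\big[A(c_X)\,[w_X\equiv x]\big],\qquad v(y)=\tfrac12q^{2m}E\big[B(c_Y)\,[w_Y+o\equiv y]\big].$$
Since $q$ divides $q'$, Lemma 6 shows that both have trace at most 1.

An integer in $[-nq,q')$ is congruent modulo $q'$ to one in $[0,q)$ only if the two are equal. So $\mu_z$ may be read modulo $q'$ in the profile, and
$$\overline Q(z)=4q'^{\,2m}q^{-4m}\sum_{x,y\in G^m}\operatorname{tr}(u(x)v(y))\,\mu_z(x+y)=4(q'/q)^{4m}F(z).\qquad∎$$

## 9 Space Complexity without Negative Potentials

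We first analyze a single gate.

**Theorem 2** *Assume (5) with $m=1$. For some offset, every product sum within $K^{-15}$ of $P_o$ has size greater than $K^{1/4}$.*

*Proof.* By (6), choose $o$ with $\overline1(1)\ge1$. Let $Z_b$ be the set of $c$ for which $w(c)+o$ lies in the support of $\mu_b$. Suppose that $Q=\sum_{l\le N}A_lB_l$ is within $K^{-15}$ of $P_o$, with $N\le K^{1/4}$. Then $Q\ge K^{-6}/2$ on $Z_1$ and $Q\le5K^{-8}$ on $Z_0$. Since $Q\le2$, we can scale the terms so that $A_l\le1$ and $B_l\le2$.

For each $c\in Z_1$, some $l$ has $A_lB_l\ge2K^{-7}$, and hence $A_l\ge K^{-7}$. Choose $i$ with $2^{-i}\le A_l<2^{1-i}$. Then $0\le i\le7\log_2K+1$, and $c$ belongs to
$$R_{l,i}=\{c:\ A_l\ge2^{-i},\ B_l\ge2^iK^{-7}\}.$$
On $R_{l,i}$ we have $Q\ge K^{-7}$, so $R_{l,i}$ is disjoint from $Z_0$. The profile of its indicator thus vanishes at $z=0$. By Lemmas 8 and 2, it is at most $4(n+1)^4K^{-1/2}$ at $z=1$. Since these sets cover $Z_1$,
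$$1\le\overline1(1)\le K^{1/4}\,(7\log_2K+2)\cdot4(n+1)^4K^{-1/2}.$$
This contradicts (5). ∎

With many gates, the exponent grows linearly in their number.

**Theorem 3** *Assume (5), with $m\ge m_0$ a multiple of 3.*

*(a) For some offset, every product sum within $K^{-15}$ of $P_o$ has size at least $K^{m/3000}$.*

*(b) If also $K\ge4^m$, the same holds for semidefinite sums.*

*Proof.* Take $\mathcal L$ from the corresponding part of Lemma 4. In both cases $|\mathcal L|\le\sqrt K$. Define
$$\Psi(o)=\mathcal L\big(\overline{P_o}\big)+K^{-15}\sum_z|\ell(z)|\,\overline1(z).$$
By (6), Lemma 5 and (5),
$$E_o\Psi(o)\le K^{-14}\Big(-1+\frac{(165m^2+1)\,|\mathcal L|}{K}\Big)\le-\tfrac12K^{-14}.$$
Fix an offset with $\Psi(o)\le-\frac12K^{-14}$. Every $Q$ within $K^{-15}$ of $P_o$ then satisfies
$$\mathcal L\big(\overline Q\big)\le\Psi(o)\le-\tfrac12K^{-14}. \tag{7}$$

Suppose $Q$ has the form (1) with size $N$. Every term is nonnegative, and so is at most 2. We rescale each nonzero term, in the manner of Briët, Dadush, and Pokutta (2015). Restrict all its matrices to the sum of the ranges of the values of $A_l$. In the convex hull of those values, take a matrix of maximum determinant. Make it the identity by a congruence, applying the inverse congruence to $B_l$. First-order optimality gives $\operatorname{tr}A_l\le N_l$. Since the identity is in the convex hull, $\operatorname{tr}B_l\le2$.

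Now apply Lemmas 8 and 3 to $A_l/N_l$ and $B_l/2$, and sum over $l$. The profile $\overline Q$ is within
$$8N(n+1)^{4m}\,5^mK^{-k/4}\ \le\ NK^{-k/8}$$
of a conical $k$-junta in case (a), and of a $k$-SOS in case (b). The inequality uses $k=m/180$ and $K\ge n^{C_1}$. By Lemma 4,
$$\mathcal L\big(\overline Q\big)\ge-\sqrt K\,NK^{-k/8}.$$
Comparing with (7) gives $N\ge K^{k/8-15}$. Since $k\ge240$, this is at least $K^{k/16}\ge K^{m/3000}$. ∎

We can now state the main result.

**Theorem 4** *There are absolute constants $C,\gamma>0$ such that the following hold for $n\ge C$, where $M=\min\{n,\ r\ln(1/\epsilon)\}$.*

*(a) If $r\ge6$ and $0\le\epsilon\le r^{-C}$, then*
$$\gamma M\ \le\ \ln\mathrm{Cost}(n,r,\epsilon)\ \le\ C\min\{n,\ r\ln(n/\epsilon)\}.$$
*The lower bound holds already for gate-like MFs. If also $\epsilon\le1/n$, then $\ln\mathrm{Cost}(n,r,\epsilon)=\Theta(M)$.*

*(b) If $r\ge C$ and $0\le\epsilon\le n^{-C}2^{-Cr}$, there is a CPT with a gate-like MF of at most $r$ states such that every semidefinite sum within $\epsilon$ of it has size at least $\exp(\gamma M)$.*

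*Proof.* The upper bound is Theorem 1. For the lower bounds, take the integer $C$ large in terms of $C_1$ and $m_0$.

In case (a), we may replace $n$ by $\lfloor M\rfloor\ge C$. Indeed, a hard CPT can be padded with irrelevant causes, which are removed from a circuit by setting their indicators to constants. After this replacement, $\ln n\le\ln r+\ln\ln(1/\epsilon)$. In both cases, the hypothesis on $\epsilon$ now gives $\ln(1/\epsilon)\ge15C_1\ln n$. Put
$$L=\min\Big\{\frac{\ln(1/\epsilon)}{15},\ \frac n{C_1m_0}\Big\},\qquad K=\lfloor\exp L\rfloor,\qquad m^*=\min\Big\{\frac r{33},\ \frac n{C_1L}\Big\}.$$
Then $K\ge n^{C_1}$, $\epsilon\le K^{-15}$, and $m^*L=\Omega(M)$.

Suppose $m^*\ge m_0$. Let $m$ be the largest multiple of 3 not exceeding $m^*$. Condition (5) holds, and the MF of Lemma 7 has at most $r$ states. Theorem 3(a) and Lemma 1 give circuit size $\exp\Omega(mL)=\exp\Omega(M)$.

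Suppose $m^*<m_0$. Then $L=\Omega(M)$, and (5) holds with $m=1$. Theorem 2 and Lemma 1 give circuit size $\exp\Omega(M)$ with six states. This proves (a).

In case (b), $m^*\ge m_0$ always holds, and we choose $m$ as above. If $L$ equals its first argument, then $L\ge Cr(\ln2)/15$. If it equals its second, then $m=m_0$ and $L\ge C/(C_1m_0)$. Either way $K\ge4^m$, and Theorem 3(b) applies. ∎

By Theorem 1 and the simulation in Sec. 2, Theorem 4(a) also holds, with other constants, when circuit size is replaced by the total state space of a JT with nonnegative potentials. Setting $r=6$ and $\epsilon=0$ gives the following.

**Corollary 1** *For all large $n$, there is a CPT equal to a constant plus a linear combination of five noisy-OR CPTs, with the following properties. Its MF has a JT of total state space $12(n+1)$. Every exact factorization of it into nonnegative potentials, with any hidden variables, needs a JT of total state space $2^{\Omega(n)}$. Every monotone circuit that represents it has size $2^{\Omega(n)}$.*

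In circuit terms, the corollary separates monotone circuits from depth-three circuits of size $O(n)$ and top fan-in six. The depth-three circuits of Cavalar et al. (2025) have size $O(n^3)$ and top fan-in $O(n^2)$. The six-state CPT is itself a square, which is why Theorem 4(b) needs more states.

## 10 MFs with Fewer than Six States

Two states never need negative potentials. This is the chain version of the familiar fact that a nonnegative matrix of rank two has nonnegative rank two. For three states we have only a conditional result. It adapts the idea, used by Kliesch, Gross, and Eisert (2014), that nonnegativity of a low-rank table is hard to decide.

**Theorem 5** *(a) $\mathrm{Cost}(n,2,0)=O(n)$.*

*(b) Suppose every CPT given by a rational three-state MF is represented exactly by a monotone circuit with rational constants, whose bit length is polynomial in that of the MF. Then $\mathrm{coNP}\subseteq\mathrm{MA}$.*

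*Proof.* (a) The set $\mathcal F_i$ of Theorem 1 is a finite set of nonnegative functions in a space of dimension at most two. The cone it generates is therefore generated by at most two of its members. Fixing $c_i$ in a generator for $\mathcal F_{i-1}$ gives a nonnegative combination of the generators for $\mathcal F_i$. Thus each cause adds $O(1)$ nodes to the circuit.

(b) Given positive integers $a_1,\dots,a_n,B$, it is NP-complete to decide whether $\Pi(c)=\prod_ia_i^{c_i}$ equals $B$ for some $c$ (Garey and Johnson 1979). Consider
$$P(c)=\frac{(\Pi(c)-B)^2-1}{(B+\prod_ia_i)^2}.$$
If a solution exists, $P$ has a negative entry, and no monotone circuit represents it. Otherwise $P$ is a CPT with a three-state MF, whose terms are $1$, $\Pi$ and $\Pi^2$. A monotone circuit for $P$ therefore certifies that there is no solution. The certificate can be checked by randomized polynomial identity testing against the MF. ∎

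## 11 Conclusion

For $r\ge6$ auxiliary states and entrywise error $\epsilon\le\min\{r^{-C},1/n\}$, removing the negative potentials from an MF costs $\exp\Theta(\min\{n,r\ln(1/\epsilon)\})$ in the worst case. With more states and smaller error, as in Theorem 4(b), sums of squares of structured circuits do no better. The small nonnegative representations of noisy-MAX and NAT models are thus due to the structure of those models, and do not follow from their having a small MF. The same link potentials, with a different family potential, give CPTs that have a linear-size signed JT and no subexponential nonnegative one.

Two cases remain open. We have no unconditional superpolynomial lower bound for three, four or five states. We also have not determined the cost when the error is larger than $\min\{r^{-C},1/n\}$.
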